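# Criticality of point processes with event time uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hawkes process is stable when its branching ratio $m$ is below one. The time-uncertain Hawkes model of Cheng, Gong and Xie, which records events on a grid of width $h$, has a stationary version for every $m$. We ask what becomes of the critical point. Without a baseline intensity, events sustain themselves above a threshold $m_c(h)$. For a bounded time-invariant kernel $m\psi$, with no assumption on its tail, we prove that
$$\frac{m_c(h)-1}{h}\to c_*=\frac12\psi(0+)+\frac12\int_0^\infty\Big(\sum_{j\ge1}\psi^{*j}\Big)^2\in(0,\infty],$$
and that the event rate at $m=1+ch$ converges to $2(c-c_*)_+$. For power-law kernels $t^{-1-\alpha}$, the shift of the threshold has order $h$ if $\alpha<1/2$, order $h\log(1/h)$ with an explicit constant if $\alpha=1/2$, and order $h^{\alpha/(3\alpha-1)}$ if $1/2<\alpha<1$. With a baseline and a finite mean lag, the transition is rounded over a window of width $\sqrt h$. We find the limiting stationary law of the intensity in this window, on any irreducible network.

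## 1 Introduction

Hawkes processes [12] model event data in which each event raises the chance of later ones. Their main summary is the branching ratio $m$, the mean number of events directly triggered by one event. With baseline $\mu>0$, the stationary rate is $\mu/(1-m)$ for $m<1$, and no finite stationary rate is possible for $m\ge1$. At $m=1$ and $\mu=0$, a sufficiently heavy-tailed kernel can sustain events with no external input, at any prescribed rate [2].

Cheng, Gong and Xie [4] introduced a Hawkes model for events whose times are known only up to a window. On a grid of width $h$ it is a Bernoulli process with link $1-e^{-x}$, and its intensity reduces to the classical one as the windows shrink. They study kernel estimation on a finite horizon, where stability plays no role. Since a bin holds at most one event, the model cannot explode, whatever the size of the kernel.

Where, then, is the critical point of the time-uncertain model, and how does the model behave there? A finite-horizon limit does not answer this. Two effects vanish on a fixed horizon but accumulate over generations: an event cannot excite its own bin, and two excitations of one bin produce only one event. We determine their long-run effect for nonnegative time-invariant kernels.

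- **Threshold and rate:** Without a baseline, we find the first-order shift of the threshold, finite or not, and the limiting event rate above it (Theorem 3.1).
- **Long memory:** We find the size of the shift for power-law kernels with any index $0<\alpha<1$, with exact constants for $\alpha\le1/2$ (Theorem 3.2).
- **Short memory and networks:** For kernels with finite mean lag, which include those of finite memory, the stationary intensity near criticality has order $h^{-1/2}$ and an explicit limit law (Theorem 4.1).
- **Method:** The classical second-moment argument for survival loses a factor of two. We give a weighting of events that removes this loss. It yields both the threshold and the rate, without a lace expansion or a block construction.

*Notations.* For sequences, $(p*y)_t=\sum_{l\ge1}p_ly_{t-l}$. The history is $\mathcal F_t=\sigma(y_s,s\le t)$. The letter $C$ denotes positive constants that do not depend on $h$, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. Inequalities between vectors are entrywise.

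### 1.1 Related works

*Critical Hawkes processes.* Brémaud and Massoulié [2] constructed stationary Hawkes processes with $m=1$, $\mu=0$ and arbitrary rate for power-law kernels with $\alpha<1/2$. They also showed that none exists when the mean lag is finite. Kirchner [15] related these processes to cluster fields and renewal theory, and Talarczyk [18] studies critical processes with heavy-tailed marks. In these linear models different families of events do not interact, and the critical value is exactly one.

*Critical windows.* Jaisson and Rosenbaum [14] obtained a square-root diffusion as the limit of nearly unstable linear Hawkes processes. Dolgoarshinnykh and Lalley [6] found its logistic counterpart in the critical window of the Markovian SIS epidemic. The law in Theorem 4.1 is the invariant law of such a diffusion with immigration. We prove convergence of stationary laws for a general memory kernel on a network.

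*Spread-out percolation.* With $\mu=0$, the time-only model is a long-range oriented percolation on $\mathbb Z$. Newman and Schulman [17] showed that such models can percolate when $\alpha<1$, and [16] treats $\alpha=1$. We know of no earlier asymptotics for the threshold in this setting.

The closest results concern models on $\mathbb Z^d$. Bramson, Durrett and Swindle [1] found the order of the threshold shift for the spread-out contact process. Durrett and Perkins [7] found its constant for $d\ge2$, using superprocess limits and block constructions. Van der Hofstad and Sakai [19] found the constant for oriented percolation in $d>4$ by the lace expansion, and Chen and Sakai [3] treated long-range steps above the upper critical dimension. For unoriented percolation in low dimensions, see [13, 20]. Our term $\frac12\int(\sum_j\psi^{*j})^2$ is the analogue of the random-walk sum in [19]. Theorem 3.1, however, needs no high-dimensional or triangle-type condition, and it also identifies the density.

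*Second-moment methods.* Proving survival through an $L^2$-bounded weighted count of paths goes back to Kesten's argument in Cox and Durrett [5] and to Griffeath [9]. Proposition 3.3 refines this idea.

## 2 Background

### 2.1 Time-uncertain process

**Assumption 1** (Time-invariant kernel). The influence kernel is $k(t',t)=m\psi(t-t')$. Here $m>0$, and $\psi$ is a bounded probability density on $(0,\infty)$ for which $\psi(0+)$ exists.

In the unit-uncertainty model of [4], $y_t\in\{0,1\}$ indicates an event in the bin $((t-1)h,th]$. The entry $K_{i,t}$ is the average of $k$ over a pair of bins, and
$$\Pr[y_t=1\mid\mathcal F_{t-1}]=\phi(h\Lambda_t),\qquad \Lambda_t=\mu+\sum_{i<t}K_{i,t}\,y_i,\qquad \phi(x)=1-e^{-x}.$$
Under Assumption 1, $hK_{i,i+l}=mq_l$, where
$$q_l=\int_0^\infty\psi(s)\,(1-|s/h-l|)_+\,ds,\qquad l\ge0. \tag{1}$$
These weights sum to one, and $h\sum_l lq_l=\int s\psi(s)\,ds$. The model omits $q_0=\frac h2\psi(0+)+o(h)$. Put $a=m(1-q_0)$ and $p_l=q_l/(1-q_0)$ for $l\ge1$. Then $p$ is a probability vector, $p_l\le Ch$ for small $h$, and
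$$x_t:=h\Lambda_t=h\mu+a\,(p*y)_t .$$
We use the renewal quantities
$$R=\sum_{j\ge1}\psi^{*j},\qquad g=\sum_{j\ge1}p^{*j},\qquad U_n=\sum_{l\le n}g_l,\qquad B_n=\sum_{l\le n}g_l^2 .$$

### 2.2 Time-uncertain process on networks

On a network with $V$ nodes, $y_t\in\{0,1\}^V$ has at most one nonzero entry.

**Assumption 2** (Network kernel). The influence of node $u'$ on node $u$ at lag $s$ is $m\psi_{uu'}(s)$. The entries of $\psi$ are bounded, nonnegative and integrable. The matrix $A=\int\psi$ is irreducible and has spectral radius one.

Let $v,w>0$ satisfy $Av=v$, $w^\top A=w^\top$ and $\mathbf 1^\top v=w^\top v=1$. Define matrices $Q_l$ by the integral in (1). The discrete-time network model of [4] is
$$x_t=h\Lambda_t=h\mu+m\sum_{l\ge1}Q_ly_{t-l},\qquad \mathbb E[y_t\mid\mathcal F_{t-1}]=\Phi(x_t):=\frac{\phi(s_t)}{s_t}\,x_t,$$
where $s_t=\mathbf 1^\top x_t$ and $\Phi(0)=0$. For $V=1$ this is the model of Section 2.1. The transition probabilities are continuous on the compact space of histories, so a stationary version exists for every $m$.

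## 3 Self-sustained events with time uncertainty

In this section $V=1$, $\mu=0$, and Assumption 1 holds. Proofs are in Appendix A.

### 3.1 Threshold and event rate

Start the process from $y_t=1$ for all $t\le-N$, and generate later bins from uniform variables that do not depend on $N$. As $N\to\infty$, the process decreases to a stationary version that dominates every other one. Let $\rho$ be its event probability per bin. Equivalently, $\rho=\lim_t\Pr[y_t=1]$ for the process started from a full past. The same coupling shows that $\rho$ is nondecreasing in $m$. Define the event rate and the threshold by
$$r(m,h)=\rho/h,\qquad m_c(h)=\inf\{m:r(m,h)>0\}.$$

**Theorem 3.1** (Threshold and rate). *Let $c_*=\frac12\psi(0+)+\frac12\int_0^\infty R(t)^2\,dt\in(0,\infty]$. Then*
$$\lim_{h\to0}\frac{m_c(h)-1}{h}=c_*,\qquad \lim_{h\to0}r(1+ch,h)=2(c-c_*)_+\quad\text{for every }c\in\mathbb R .$$

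The two terms of $c_*$ correspond to the two effects in the introduction. The first is the excitation lost inside an event's own bin. The second measures how often two lines of descent from one event reach the same bin.

**Remark 3.1** (Selection of the rate). The classical processes of [2] all have $m=1$, and their rate is a free parameter. Time uncertainty removes this freedom. When $c_*<\infty$, a limiting rate $r>0$ corresponds to $m=1+(c_*+r/2)h+o(h)$.

### 3.2 Dependence on the memory of the kernel

**Theorem 3.2** (Effect of the tail). *The following hold, with tail conditions as $t\to\infty$ and conclusions (ii) and (iii) as $h\to0$.*

*(i) If $\psi(t)\asymp t^{-1-\alpha}$ with $0<\alpha<1/2$, then $c_*<\infty$.*

*(ii) If $\psi(t)\sim C_\psi t^{-3/2}$, then*
$$m_c(h)-1\sim\frac{h\log(1/h)}{4\pi^2C_\psi^2}.$$

*(iii) If $\psi(t)\asymp t^{-1-\alpha}$ with $1/2<\alpha<1$, then $m_c(h)-1\asymp h^{\alpha/(3\alpha-1)}$.*

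*(iv) If $\int t\psi(t)\,dt<\infty$, then $m_c(h)=\infty$ for every $h$.*

Part (iv) is the elementary analogue of the extinction result in [2].

### 3.3 Two bounds on the event probability

Both theorems follow from a pair of matching bounds. For the lower bound, we attach a weight to each event and pass it on to later events according to a probability vector $\tilde p$ on $\{1,2,\dots\}$. We require $\tilde p_l=0$ whenever $p_l=0$, and set
$$J=\sum_l\frac{\tilde p_l^2}{p_l}\ \ge1,\qquad \tilde g=\sum_{j\ge1}\tilde p^{*j},\qquad \tilde B=\sum_l\tilde g_l^2 .$$

**Proposition 3.3** (Lower bound).

*(i) For all $h$, $a$ and $\tilde p$, we have $\rho\ge1-J/a-\tilde B$.*

*(ii) Let $h\to0$ and $a\to1$. Suppose that $\sup_l\tilde p_l^2/p_l\le Ch$ and*
$$\Delta:=1-J/a-\tilde B/2\ \ge\ C^{-1}(\tilde B+h).$$
*Then $\rho\ge(2-o(1))\Delta$.*

Path counting gives a bound of type (i). We instead give each event the total weight offered to its bin, divided by the probability that the bin is occupied. The factor $1/2$ in (ii) then comes from the link function, through $1/\phi(x)=1/x+1/2+O(x)$. Theorem 3.1 uses $\tilde p=p$. For $\alpha\ge1/2$ we give $\tilde p$ a heavier tail than $p$, which makes $\tilde B$ finite at a small cost in $J$.

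**Proposition 3.4** (Upper bound). *Consider a sequence with $h\to0$, $a\to1$ and $\rho>0$. If $n=n(h)$ satisfies $B_n\ge C^{-1}h$ and $(1+U_n)B_n\to0$, then*
$$\rho+B_n\le(2+o(1))(a-1).$$

## 4 Critical window on networks

For a kernel with finite mean lag, the time-only process needs a baseline to stay active, by Theorem 3.2(iv). We now fix a baseline and work on a network. Put
$$\bar\mu=w^\top\mu,\qquad \tau=w^\top\Big(\int_0^\infty s\psi(s)\,ds\Big)v,\qquad \sigma^2=\sum_uw_u^2v_u,\qquad \gamma=\frac{2\tau}{\sigma^2}.$$

**Theorem 4.1** (Stationary law in the critical window). *Suppose that Assumption 2 holds, $\tau<\infty$, and $\mu\ge0$ is fixed and nonzero. Let $h\to0$ with $m=1+c\sqrt h+o(\sqrt h)$, where $c\in\mathbb R$. For any choice of stationary versions, $\sqrt h\,\Lambda_0$ converges in law to $Xv$, where $X$ has density proportional to*
$$x^{\gamma\bar\mu-1}\exp\{\gamma(cx-x^2/4)\},\qquad x>0. \tag{2}$$
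*The vector of event rates satisfies $\mathbb Ey_0/h\sim h^{-1/2}(\mathbb EX)\,v$.*

The proof is in Appendix B.

**Remark 4.1** (Time-only case). For $V=1$ and $m=1$, the variable $\tau h\Lambda_0^2$ converges to a chi-square law with $2\mu\tau$ degrees of freedom. The event rate is asymptotic to
$$\sqrt{\frac2{\tau h}}\ \frac{\Gamma(\mu\tau+1/2)}{\Gamma(\mu\tau)} .$$
This replaces the divergent classical rate $\mu/(1-m)$. It depends on the kernel only through its mean lag.

## 5 Discussion

A fitted kernel with $h\sum_lK_{i,i+l}>1$ need not describe self-sustained activity. In the time-only model it never does when memory is finite. With long memory, the mass must exceed one by the margins found in Section 3.

Several cases are not settled here. We have not treated $\alpha=1$, and Theorem 3.2(iii) gives an order but no constant. Theorem 3.1 proves convergence of the rate; we expect, but have not proved, convergence in law to the process of [2]. The threshold on networks also remains open. There the nodes compete for each bin, so the process is no longer monotone.

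## Appendix A. Proofs in Section 3

### A.1 Auxiliary lemmas

The first lemma says that a large intensity is very unlikely after a fixed time, whatever the past. We state it for networks because Appendix B also uses it.

**Lemma A.1.** *Under Assumption 2, let $h\to0$ and $m\to1$, with $\mu\ge0$ fixed. For each $\delta>0$ there are $L$ and $C$ such that the following holds for small $h$, with $n=\lceil L/h\rceil$. Fix any past $(y_t)_{t\le0}$. Prescribe $y_t$ at no more than $h^{-1/2}$ deterministic positive times, and generate the other bins by the model. Then $\Pr[s_n>\delta]\le e^{-1/(Ch)}$.*

*Proof.* Fix $\eta>0$. Put $e_t=y_t-\Phi(x_t)$ at generated times and $e_t=0$ otherwise. Since $\sum_l\|Q_l\|^2\le Ch$, Azuma's inequality and a union bound show that, outside an event of probability $e^{-1/(Ch)}$,
$$m\sum_{l\ge1}Q_le_{t-l}\le\eta v\qquad\text{for all }1\le t\le n .$$
We work where this holds.

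Let $v_*=\min_uv_u$ and $\phi_*(b)=\phi(bv_*)/v_*$. Because $\phi(x)/x$ decreases, $x\le bv$ implies
$$\Phi(x)_u\le\phi(x_u)\le\phi(bv_u)\le\phi_*(b)v_u .$$
Choose $\ell$ so that $m\sum_{l>\ell/h}Q_l\mathbf 1\le\eta v$ for small $h$.

Suppose $x_t\le bv$ for $t_0<t\le n$, where $t_0\ge0$. For $t_0+\ell/h<t\le n$, write $y=e+(y-e)$ in the definition of $x_t$. The $e$ terms and the lags above $\ell/h$ contribute at most $\eta v$ each. The baseline and the prescribed bins contribute $O(\sqrt h)$. The rest is at most $m\phi_*(b)Av$. Hence, for small $h$,
$$x_t\le(\phi_*(b)+3\eta)\,v .$$

The bound $x_t\le b_0v$ always holds with a constant $b_0$. The iterates of $b\mapsto\phi_*(b)+3\eta$ converge to the unique fixed point of this map, which tends to zero with $\eta$. For small $\eta$, a fixed number of iterations therefore gives $s_n\le\delta$. ∎

**Lemma A.2.** *As $h\to0$:*

*(a) $\sup_lg_l\le Ch$.*

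*(b) For fixed $L$ and $n=\lfloor L/h\rfloor$, we have $U_n=O(1)$ and $B_n/h\to\int_0^LR^2$.*

*(c) If $R\in L^2$, then $B_\infty/h\to\int_0^\infty R^2$.*

*Proof.* The step function $\psi_h(s)=p_{\lceil s/h\rceil}/h$ converges to $\psi$ in $L^1$, by approximation with continuous functions of compact support. It is uniformly bounded, so it also converges in $L^2$. The corresponding step function of $p^{*j}$ is $\psi_h*(\sum_lp_l\delta_{lh})^{*(j-1)}$, which converges to $\psi^{*j}$ in $L^1$. Moreover,
$$p^{*j}_l\le(Ch)^j\binom{l-1}{j-1}\le Ch\,\frac{(Clh)^{j-1}}{(j-1)!}.$$
Summing over $j$ and using bounded convergence gives (b).

For (a), choose $\ell$ with $\sum_{l>\ell/h}p_l\le1/2$. The expected number of renewals in any $k$ consecutive sites is at most $1+U_k$. Thus $g=p+p*g$ gives
$$g_t\le Ch\,(2+U_{\lceil\ell/h\rceil})+\tfrac12\sup_lg_l .$$
Since $\sup_l g_l\le1$ is finite, (a) follows.

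For (c), write $\hat p(\omega)=\sum_lp_le^{ilh\omega}$ and $\hat\psi(\omega)=\int\psi(s)e^{i\omega s}ds$. We have, as identities in $[0,\infty]$,
$$B_\infty=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\Big|\frac{\hat p}{1-\hat p}\Big|^2d\omega,\qquad \int R^2=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\hat\psi}{1-\hat\psi}\Big|^2d\omega. \tag{A.1}$$
To see this, apply Parseval's identity to $\sum_jz^jp^{*j}$ and let $z\uparrow1$. Fatou's lemma gives one inequality, and $|1-z\hat p|^2\ge z|1-\hat p|^2$ gives the other. The same argument applies to $\psi$ and to $\tilde p$.

The sum $\sum_{l\ge0}q_le^{ilh\omega}$ integrates $\psi$ against the piecewise linear interpolant of $e^{i\omega s}$. Therefore
$$(1-q_0)(1-\hat p(\omega))=1-\hat\psi(\omega)+O(h^2|\omega|^2),\qquad \operatorname{Im}\omega\ge0. \tag{A.2}$$
Also $|\hat p|\le\frac\pi2|\hat\psi_h|$ on $[-\pi/h,\pi/h]$. With the Riemann–Lebesgue lemma, these two facts give
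$$\sup_{|\omega|\le\pi/h}|\hat p(\omega)-\hat\psi(\omega)|\to0. \tag{A.3}$$
On each compact interval, $|1-\hat\psi(\omega)|\ge C^{-1}\omega^2$, so (A.2) gives $(1-\hat p)/(1-\hat\psi)\to1$ uniformly. For large $|\omega|$, the first integrand in (A.1) is at most $C|\hat\psi_h|^2$, whose tail integrals are uniformly small. This proves (c). ∎

**Lemma A.3.** *Let $\psi(t)\asymp t^{-1-\alpha}$ at infinity, with $0<\alpha<1$. For small $h$, large $L$ and $n=\lfloor L/h\rfloor$, with constants independent of $L$:*

*(a) $U_n\asymp L^\alpha$ and $B_n\ge C^{-1}hL^{2\alpha-1}$.*

*(b) If $\alpha<1/2$, then $B_\infty\le Ch$.*

*(c) If $\alpha\ge1/2$, there is a $\tilde p$ with $\sup_l\tilde p_l^2/p_l\le Ch$ and $J\le1+CL^{-\alpha}$. For $\alpha>1/2$ it satisfies $\tilde B\le ChL^{2\alpha-1}$.*

*(d) If $\psi(t)\sim C_\psi t^{-3/2}$, put $c_1=(2\pi C_\psi)^{-2}$. As $h\to0$ and $L\to\infty$, with the same $\tilde p$,*
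$$B_n\ge(c_1-o(1))\,h\log L,\qquad \tilde B\le(c_1+o(1))\,h\log L .$$

*Proof.* (a) We have $p_l\asymp h(lh)^{-1-\alpha}$ when $lh$ exceeds a constant. Wald's identity, applied to the first passage above $n$ with steps truncated at $n+1$, gives
$$n+1\le(1+U_n)\sum_lp_l\min(l,n+1)\le2n+1 .$$
The sum has order $nL^{-\alpha}$, so $U_n\asymp L^\alpha$. Finally, $B_n\ge U_n^2/n$.

(b) For $0<|\omega|\le\pi/h$ and $N\ge2\pi/(h|\omega|)$, summing a geometric series gives
$$\sum_{N\le l<2N}(1-\cos lh\omega)\ge N/2. \tag{A.4}$$
Hence $\operatorname{Re}(1-\hat p(\omega))\ge C^{-1}\min(1,|\omega|^\alpha)$, for every $\alpha\in(0,1)$. Now use (A.1). Frequencies $|\omega|\ge1$ contribute at most $C\sum_lp_l^2\le Ch$. The others contribute at most $Ch\int_0^1\omega^{-2\alpha}d\omega$.

(c) Put $\beta=(1+\alpha)/4$, so that $\alpha<2\beta<1$. Let $\nu$ be the probability vector proportional to $l^{-1-\beta}\mathbf 1_{\{l\ge n\}}$, and set
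$$\tilde p=(1-L^{-\alpha})p+L^{-\alpha}\nu .$$
For $l\ge n$,
$$L^{-2\alpha}\nu_l^2/p_l\asymp L^{-\alpha}\,l^{-1}(n/l)^{2\beta-\alpha}.$$
This is at most $Ch$ and sums to $O(L^{-\alpha})$. Since $J=1-L^{-2\alpha}+L^{-2\alpha}\sum_l\nu_l^2/p_l$, the first two claims follow.

By (A.4), $\operatorname{Re}(1-\hat\nu(\omega))\ge C^{-1}(L|\omega|)^\beta$ for $|\omega|\le1/L$. In (A.1) for $\tilde p$, use the $\nu$ component at these frequencies and the $p$ component elsewhere. This gives
$$\tilde B\le ChL^{2\alpha}\int_0^{1/L}(L\omega)^{-2\beta}d\omega+Ch\int_{1/L}^1\omega^{-2\alpha}d\omega+Ch, \tag{A.5}$$
which is $O(hL^{2\alpha-1})$ for $\alpha>1/2$.

(d) By scaling and dominated convergence, $|1-\hat\psi(\omega)|\sim2C_\psi\sqrt{\pi|\omega|}$ as $\omega\to0$. Likewise, $1-\hat\psi(is)\sim2C_\psi\sqrt{\pi s}$ as $s\downarrow0$.

The transforms of $\tilde p$ and $p$ differ by at most $2L^{-1/2}$. Given $\eta>0$, (A.2) shows that for a large constant $N$, the integrand for $\tilde B$ is eventually at most $(1+\eta)/(4\pi C_\psi^2|\omega|)$ on $N/L\le|\omega|\le1/N$. This range contributes at most $(1+\eta)c_1h\log L$. The other frequencies contribute $O(h)$, by the bounds used in (A.5).

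For the lower bound, consider the measure $L^{-1/2}\sum_lg_l\delta_{lh/L}$. By (A.2), its Laplace transform converges to $(2C_\psi\sqrt{\pi s})^{-1}$. The continuity theorem for Laplace transforms [8, Section XIII.1] gives $U_n\sim\sqrt L/(\pi C_\psi)$. Apply Cauchy–Schwarz on successive blocks of lags whose endpoints have ratio $b>1$. The result is
$$B_n\ge(1-o(1))\,\frac{h}{\pi^2C_\psi^2}\,\frac{(\sqrt b-1)^2}{b-1}\,\frac{\log L}{\log b}.$$
Letting $b\downarrow1$ completes the proof. ∎

### A.2 Proofs in Section 3.3

*Proof of Proposition 3.3.* We may assume that $J$ and $\tilde B$ are finite. Set $y_t=Z_t=1$ for $t\le0$. For $t\ge1$, define
$$\zeta_t=(\tilde p*Z)_t,\qquad D_t=\frac{y_t}{\phi(x_t)},\qquad Z_t=D_t\zeta_t,$$
with $0/0=0$. The weight $Z_t$ vanishes when $y_t=0$, so $x_t=0$ implies $\zeta_t=0$. Thus $\mathbb E[Z_t\mid\mathcal F_{t-1}]=\zeta_t$ and $\mathbb EZ_t=1$. With $S_t=\sup_{s\le t}\mathbb EZ_s^2$, Cauchy–Schwarz gives
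$$\rho=\lim_t\Pr[y_t=1]\ge1/\sup_tS_t. \tag{A.6}$$

Solving the renewal equation for $\zeta$ gives
$$\zeta_t=1+\sum_{l=1}^{t-1}\tilde g_l(Z_{t-l}-\zeta_{t-l}).$$
The summands are martingale differences, so
$$\mathbb E\zeta_t^2\le1+\tilde BS_{t-1}. \tag{A.7}$$

Put $\bar p_l=\tilde p_l^2/p_l$. Since $Z=Zy$, Cauchy–Schwarz gives
$$\zeta_t^2\le(\bar p*Z^2)_t\,(p*y)_t=(\bar p*Z^2)_t\,x_t/a. \tag{A.8}$$
Let $\kappa(x)=1/\phi(x)-1/x$. This is the mean of the density on $[0,1]$ proportional to $e^{xs}$, so it increases from $\kappa(0)=1/2$ to $1$. By (A.8),
$$\mathbb E[Z_t^2\mid\mathcal F_{t-1}]=\frac{\zeta_t^2}{\phi(x_t)}\le\frac1a(\bar p*Z^2)_t+\kappa(x_t)\zeta_t^2. \tag{A.9}$$

*Part (i).* Using $\kappa\le1$ and (A.7), we get $\mathbb EZ_t^2\le(J/a+\tilde B)S_{t-1}+1$. If $1-J/a-\tilde B>0$, induction bounds $S_t$ by its reciprocal. Now apply (A.6).

*Part (ii).* Here $1\le J\le a\le2$ eventually. Fix $\delta>0$ and take $n$ from Lemma A.1. We claim that, uniformly in $t>n$,
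$$\mathbb E[\zeta_t^2;\,x_t>\delta]\le o(h)\,S_{t-1},\qquad\text{and}\qquad S_n=O(1). \tag{A.10}$$

We have $x_t/\phi(x_t)\le1+x_t\le2a$. Thus (A.8) gives the pathwise bounds
$$\zeta_t^2\le(\bar p*Z^2)_t,\qquad Z_t^2\le2D_t(\bar p*Z^2)_t .$$
Substitute the second repeatedly into the first, until the index is at most $t-n$:
$$\zeta_t^2\le\sum_{k\ge0}2^k\sum_{t=t_0>t_1>\dots>t_k>t-n\ge s}\Big(\prod_{i=1}^k\bar p_{t_{i-1}-t_i}D_{t_i}\Big)\bar p_{t_k-s}Z_s^2 .$$
For a given $k$, the products of the $\bar p$ factors sum to at most $J\binom nk(Ch)^k$. This is at most $2C_\delta^k/k!$ for a constant $C_\delta$.

Condition on $\mathcal F_{t-n}$, which determines $Z_s$. The factor $D_{t_i}$ forces $y_{t_i}=1$ and cancels the probability of that outcome. Hence
$$\mathbb E\big[D_{t_1}\cdots D_{t_k}\mathbf 1_{\{x_t>\delta\}}\mid\mathcal F_{t-n}\big]$$
is at most the probability of $\{x_t>\delta\}$ when events are prescribed at $t_1,\dots,t_k$. This is always at most one. By Lemma A.1, it is at most $e^{-1/(Ch)}$ when $k\le h^{-1/2}$. Therefore
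$$\mathbb E[\zeta_t^2;\,x_t>\delta]\le2S_{t-1}\Big(e^{2C_\delta}e^{-1/(Ch)}+\sum_{k>h^{-1/2}}\frac{(2C_\delta)^k}{k!}\Big)=o(h)\,S_{t-1}.$$
For $t\le n$, the same expansion stopped at time $0$ gives $\mathbb EZ_t^2\le4e^{2C_\delta}$. This proves (A.10).

Combining (A.7), (A.9) and (A.10), we obtain for $t>n$
$$\mathbb EZ_t^2\le(1-\Delta_\delta)S_{t-1}+\kappa(\delta),\qquad \Delta_\delta:=\Delta-(\kappa(\delta)-\tfrac12)\tilde B-o(h).$$
By hypothesis, $\Delta_\delta/\Delta\ge1-C(\kappa(\delta)-\frac12)-o(1)$, which is positive for small $\delta$. Also $\Delta_\delta\le1-1/a\to0$, so eventually $S_n\le\kappa(\delta)/\Delta_\delta$. Induction extends this bound to every $S_t$. By (A.6), $\rho\ge\Delta_\delta/\kappa(\delta)$. Let $h\to0$ and then $\delta\to0$. ∎

*Proof of Proposition 3.4.* We work with the maximal stationary version. Write $\epsilon=a-1$, $B=B_n$, $U=U_n$, $\xi=p*y$ and $F(x)=x-\phi(x)$. Since $\mathbb Ex_0=a\rho$ and $\mathbb E\phi(x_0)=\rho$,
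$$\mathbb EF(x_0)=\epsilon\rho. \tag{A.11}$$
In particular $\epsilon>0$. We have $x_0\le a\le2$ and $F(x)\ge x^2/4$ on $[0,2]$. Hence $\mathbb Ex_0^2\le4\epsilon\rho$ and $\rho\le4\epsilon$. We bound (A.11) from below by testing $\xi_0$ against its recent innovations.

*Step 1: decomposition.* Write $y_t=\xi_t+d_t+e_t$, where $e_t=y_t-\phi(x_t)$ and $d_t=\epsilon\xi_t-F(x_t)$. Then
$$\mathbb E|d_t|\le2\epsilon\rho,\qquad (1-4\epsilon)\rho\le\mathbb Ee_t^2\le\rho .$$
Solving $\xi=p*(\xi+d+e)$ over the last $n$ bins gives
$$\xi_0=H+M+\sum_{l\le n}g_ld_{-l},\qquad M=\sum_{l\le n}g_le_{-l},$$
where $H$ is $\mathcal F_{-n-1}$-measurable and $\mathbb EM^2=B\,\mathbb Ee_0^2$.

Rosenthal's inequality [10, Theorem 2.12] bounds the fourth moment of a martingale by a constant times the sum of two terms. These are the second moment of its predictable quadratic variation and the sum of the fourth moments of its increments. Here the predictable variation is at most $\sum_{l\le n}g_l^2x_{-l}$. Also $g_l\le Ch\le CB$ by Lemma A.2(a). Thus
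$$\mathbb EM^4\le C\Big(B^2\,\mathbb Ex_0^2+\rho\sum_{l\le n}g_l^4\Big)\le CB^2\rho(\epsilon+B).$$

*Step 2: a bounded test variable.* Put $\lambda=\sqrt{B/(1+U)}$, so that $B/\lambda\to0$ and $\lambda(1+U)\to0$. Define
$$M'=M\mathbf 1_{\{|M|\le\lambda\}},\qquad \tilde M=M'-\mathbb E[M'\mid\mathcal F_{-n-1}].$$
Then $|\tilde M|\le2\lambda$, $\mathbb E\tilde M^2\le B\rho$, and $\mathbb E\tilde M=\mathbb E[H\tilde M]=0$. Moreover,
$$\mathbb E[M\tilde M]=\mathbb E[MM']\ge\mathbb EM^2-\mathbb EM^4/\lambda^2 .$$
It follows that
$$\mathbb E[\xi_0\tilde M]\ge(1-4\epsilon)B\rho-C(B/\lambda)^2\rho(\epsilon+B)-4\lambda U\epsilon\rho=\rho\,\big(B-o(B+\epsilon)\big).$$

*Step 3: convex duality.* For $|\theta|<1$,
$$\sup_x\{\theta x-F(x)\}=\theta+(1-\theta)\log(1-\theta)=\sum_{k\ge2}\frac{\theta^k}{k(k-1)}\le\frac{1+|\theta|}2\,\theta^2 .$$
Take $\theta=\rho+\tilde M$, which tends to zero uniformly. Since $F(x_0)\ge F(\xi_0)$, (A.11) gives
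$$\epsilon\rho\ge\rho^2+\rho\,\big(B-o(B+\epsilon)\big)-\big(\tfrac12+o(1)\big)(\rho^2+B\rho).$$
Dividing by $\rho$ proves the claim. ∎

### A.3 Proofs in Sections 3.1 and 3.2

*Proof of Theorem 3.1.* For $m=1+ch$ we have $a-1=(c-\frac12\psi(0+)+o(1))h$.

Suppose $\rho>0$ along a sequence $h\to0$. Apply Proposition 3.4 with $n=\lfloor L/h\rfloor$ and $L$ large. By Lemma A.2(b),
$$\limsup r(1+ch,h)+\int_0^LR^2\le2c-\psi(0+)$$
along that sequence. Letting $L\to\infty$ shows that $c\ge c_*$ and $\limsup r\le2(c-c_*)$. In particular, if $c<c_*$, then $r=0$ for all small $h$.

If $c>c_*$, take $\tilde p=p$ in Proposition 3.3(ii). Then $J=1$, and Lemma A.2(c) gives $\Delta=(c-c_*+o(1))h$. Thus $\liminf r\ge2(c-c_*)$. Both limits now follow, using monotonicity in $m$. ∎

*Proof of Theorem 3.2.* Part (i) follows from Lemmas A.2(b) and A.3(b). In (ii) and (iii), $m-a=O(h)$ is negligible, so we work with $a$.

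(ii) Let $a-1=b\,c_1h\log(1/h)$, with $b>0$ fixed. If $b>1$, use Lemma A.3(c,d) with $L=h^{-2}$. Then $J=1+O(h)$ and $\tilde B\le(2c_1+o(1))h\log(1/h)$. Proposition 3.3(ii) applies and gives $\rho>0$ for small $h$.

If $b<1$, choose $b<b'<b''<1$. Let $n$ be the first index with $B_n\ge2b'c_1h\log(1/h)$. The overshoot is $O(h^2)$ by Lemma A.2(a), and $nh\le h^{-2b''}$ by Lemma A.3(d). Hence
$$(1+U_n)B_n\le Ch^{1-b''}\log(1/h)\to0 .$$
If $\rho>0$ along a sequence, Proposition 3.4 would give $b'\le b$. So $\rho=0$ for small $h$.

(iii) Put $\epsilon_h=h^{\alpha/(3\alpha-1)}$ and $L=h^{-1/(3\alpha-1)}$. Then $L^{-\alpha}=hL^{2\alpha-1}=\epsilon_h$. Lemma A.3(c) and Proposition 3.3(i) give $\rho>0$ at $a=1+C\epsilon_h$ when $C$ is large.

Conversely, suppose $\rho>0$ along a sequence with $a\le1+\epsilon$, where $h\le\epsilon=o(\epsilon_h)$. By monotonicity we may take $a=1+\epsilon$. Let $n$ be the first index with $B_n\ge3\epsilon$. Then $B_n\le3\epsilon+Ch^2$, and Lemma A.3(a) gives $nh\le C(\epsilon/h)^{1/(2\alpha-1)}$. Therefore
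$$(1+U_n)B_n\le C\epsilon\,(\epsilon/h)^{\alpha/(2\alpha-1)}=C(\epsilon/\epsilon_h)^{(3\alpha-1)/(2\alpha-1)}\to0 .$$
Proposition 3.4 gives $3\epsilon\le(2+o(1))\epsilon$, a contradiction.

(iv) Given any history, the probability of no further event is at least $\exp(-a\sum_llp_l)>0$. By Lévy's zero–one law, there are almost surely finitely many events at positive times. Hence $\rho=0$. ∎

## Appendix B. Proofs in Section 4

*Proof of Theorem 4.1.* Let $T_l=\sum_{j\ge l}Q_j$. Then $h\sum_{l\ge1}T_l=\int s\psi(s)\,ds$, which is finite because $v,w>0$. Define
$$X_t=\frac{x_t}{\sqrt h},\qquad W_t=\frac{\sqrt h}{\tau}\,w^\top\sum_{l\ge1}T_ly_{t-l}.$$
The scalar $W_t$ measures the excitation that past events have yet to deliver. It is bounded for each $h$ and $\mathcal F_{t-1}$-measurable. Its increment is
$$W_{t+1}-W_t=\frac{\sqrt h}{\tau}\,Y_t,\qquad Y_t=w^\top(A-Q_0)y_t-\frac1m\,w^\top(x_t-h\mu).$$
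Both $s_t$ and $Y_t$ are bounded uniformly in $h$, and $Q_0=O(h)$. Put $\chi(s)=1-\phi(s)/s=s/2+O(s^2)$. Then
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\frac{h\bar\mu}m+\Big(1-\frac1m-\chi(s_t)\Big)w^\top x_t+O(hs_t), \tag{B.1}$$
$$\mathbb E[Y_t^2\mid\mathcal F_{t-1}]=\sum_uw_u^2\,x_t(u)+O(s_t^2+h^2). \tag{B.2}$$

*Step 1: moments.* By stationarity, $\mathbb EY_t=0$. Since $\chi(s_t)w^\top x_t\ge C^{-1}s_t^2$, (B.1) gives $\mathbb Es_t^2\le C(h+\sqrt h\,\mathbb Es_t)$. Lemma A.1 gives $\mathbb Es_t^4\le\delta^2\mathbb Es_t^2+o(h)$ for every $\delta>0$. Thus
$$\mathbb Es_t^2=O(h),\qquad \mathbb Es_t^3+\mathbb Es_t^4=o(h). \tag{B.3}$$

*Step 2: reduction to one dimension.* We show that
$$\mathbb E|X_t-W_tv|^2\to0. \tag{B.4}$$
The martingale differences $e_t=y_t-\Phi(x_t)$ satisfy $\mathbb E|e_t|^2=O(\sqrt h)$. By (B.3), both $\Phi(x_t)-x_t$ and $m\Phi(x_t)-x_t$ are $o(\sqrt h)$ in $L^2$. Also,
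$$\sum_l\|Q_l\|\le C,\qquad \sum_l\|Q_l\|^2\le Ch,\qquad \sum_l\big(\|T_l\|+\|T_l\|^2\big)\le C/h .$$
Substitute $y=\Phi(x)+e$ into the definitions of $X_t$ and $W_t$. Orthogonality for the $e$ terms and the triangle inequality for the others give, in $L^2$,
$$X_t-\sum_{l\ge1}Q_lX_{t-l}\to0,\qquad W_t-\frac h\tau\,w^\top\sum_{l\ge1}T_lX_{t-l}\to0. \tag{B.5}$$

For $|\omega|\le\pi/h$, consider the transfer matrices
$$P_h(\omega)=I-\sum_{l\ge1}Q_le^{ilh\omega},\qquad G_h(\omega)=I-\frac h\tau\,vw^\top\sum_{l\ge1}T_le^{ilh\omega}.$$
We claim that for each $\eta>0$ there is a constant $C_\eta$ such that, for small $h$,
$$|G_h(\omega)z|^2\le\eta|z|^2+C_\eta|P_h(\omega)z|^2\qquad\text{for all such }\omega\text{ and all }z\in\mathbb C^V. \tag{B.6}$$

Suppose not. Since $G_h$ is uniformly bounded, there are $h\to0$, frequencies $\omega_h$ and unit vectors $z_h$ with $P_h(\omega_h)z_h\to0$ and $|G_h(\omega_h)z_h|^2\ge\eta$. By (A.3), applied entrywise, and the Riemann–Lebesgue lemma, $\omega_h$ is bounded. A subsequential limit satisfies $\hat\psi(\omega)z=z$.

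For $\omega\ne0$, we have $|\hat\psi_{uu'}(\omega)|<A_{uu'}$ whenever $A_{uu'}>0$. Thus $\hat\psi(\omega)$ has spectral radius below one. Hence $\omega=0$, and $z$ is a multiple of $v$. Since $T_l\le\int_{(l-1)h}^\infty\psi$, dominated convergence and the definition of $\tau$ give $G_h(\omega_h)z_h\to0$. This contradiction proves (B.6).

Integrate (B.6) against the matrix spectral measure of the uncentered stationary sequence $X$. With (B.3) and (B.5), this gives $\limsup\mathbb E|X_t-W_tv|^2\le C\eta$. Thus (B.4) holds.

*Step 3: the limiting equation.* Put $b(x)=\bar\mu+cx-x^2/2$. By (B.1)–(B.4), with errors tending to zero in $L^1$,
$$h^{-1}\mathbb E[Y_t\mid\mathcal F_{t-1}]=b(W_t)+o(1),\qquad h^{-1/2}\mathbb E[Y_t^2\mid\mathcal F_{t-1}]=\sigma^2W_t+o(1).$$
Also $\mathbb E|Y_t|^3\le C\,\mathbb EY_t^2=O(\sqrt h)$.

Take $f$ with $f'=\varphi\in C_c^\infty(\mathbb R)$. Expand $0=\mathbb E[f(W_{t+1})-f(W_t)]$ to second order. The remainder is $O(h^2)$. Dividing by $h^{3/2}/\tau$ gives
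$$\mathbb E\big[b(W_t)\varphi(W_t)+\gamma^{-1}W_t\varphi'(W_t)\big]\to0 .$$
The variables $W_t\ge0$ are bounded in $L^2$, hence tight. Every subsequential limit law $\Pi$ satisfies
$$\int\big(b\varphi+\gamma^{-1}x\varphi'\big)\,d\Pi=0\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R). \tag{B.7}$$

*Step 4: identification.* On $(0,\infty)$, (B.7) says that $(x\Pi)'=\gamma b\,\Pi$ in the sense of distributions. Its solutions are the multiples of (2). Integration by parts shows that (2) satisfies (B.7) for every $\varphi$; the boundary term vanishes because $\gamma\bar\mu>0$. What remains of (B.7) is $\bar\mu\,\Pi(\{0\})\varphi(0)=0$. So there is no atom at zero, and $\Pi$ has the normalized density (2).

By (B.4), $\sqrt h\,\Lambda_0=X_0$ converges in law to $Xv$. Finally, (B.3) gives uniform integrability and $\mathbb Ey_0=\sqrt h\,\mathbb EX_0+O(h)$. The statement about event rates follows. ∎
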